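\documentclass[11pt]{article}
\usepackage{times,bm,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\tr{{\mathrm T}} \def\rd{{\mathrm d}} \def\e{{\mathrm e}}
\def\ii{{\mathrm i}} \def\E{{\mathrm E}} \def\Prob{{\mathrm P}}

\begin{document}

\title{An Unconditional Sample Barrier for On-line Independent Component Analysis with a Full Matrix Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

A non-Gaussian direction hidden in $N$-dimensional Gaussian data is determined by about $N$ examples, but general-purpose efficient algorithms use $N^{k/2}$, where $k$ is the order of the first non-Gaussian moment. Previous evidence for this gap limits the computations that an algorithm may perform, or keeps its memory well below $N^2$. Here the gap is derived from symmetry instead. It is proved that every one-pass algorithm which commutes with orthogonal transformations of the data, and which stores a real symmetric $N\times N$ matrix together with any number of scalars, needs $N^{k/2-o(1)}$ examples. The update may be any measurable function. Such algorithms are equivalent to Independent Component Analysis (ICA) rules which rotate a square de-mixing matrix and attach no meaning to the sign of an output. A rule which also treats all outputs alike needs $N^{k/2+1-o(1)}$ examples, and unless its steps are very small it stays trapped for longer than any power of $N$. Both exponents are attained for a single source. For a source with non-zero kurtosis they are 2 and 3.

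\section{Introduction}

On-line ICA in high dimension spends most of its time close to the initial conditions. \citet{rattray02} found that a Hebbian unit searching for one kurtotic source among $N-1$ Gaussian ones is held there by its own fluctuations unless the learning rate is $O(N^{-2})$, and that escape takes of the order of $N^3$ examples. He asked whether algorithms with a square de-mixing matrix \citep{bell95,amari96,cardoso96} are also trapped, and observed that they may have no description by a few order parameters. Behind this lies a broader question: how much of the delay is the fault of a particular rule, and how much is unavoidable?

Gradient rules with few outputs are now well understood \citep{basalyga03,wang17,benarous21,ricci25}, and \citet{barzilai26} give lower bounds for stochastic gradient descent on a range of architectures. The cubic time can be reduced to $N^2$ by smoothing the contrast \citep{damian23,ricci25}. Smoothing exploits the norm of each example \citep{joshi25}, as does the older fourth-order method of \citet{cardoso89}. If the first non-Gaussian moment has even order $k$ then methods of this kind use $N^{k/2}$ examples. This is believed to be optimal among efficient algorithms, although about $N$ examples suffice in principle.

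That belief is supported by lower bounds for statistical queries \citep{dks17}, low-degree polynomials \citep{dudeja22,auddy23} and sums of squares \citep{dkpp24}. These restrict the form of the computation, and do not apply to an arbitrary non-linear update driven by single examples. \citet{dudeja22} do allow arbitrary updates and count bits of memory. Their bound reaches the $N^{k/2}$ scale only for nearly linear memory, and assumes a signal which weakens with $N$. For a fixed source, counting cannot handle square algorithms, since roughly $N^2$ numbers can hold a sample which identifies the source.

In this paper the $N^{k/2}$ barrier is proved for all coordinate-free on-line algorithms whose memory is a symmetric matrix and a list of scalars. There is no restriction on precision, computing time, step size or smoothness, and no unproved hypothesis is used. The barrier rises by a further factor of $N$ for square orthogonal rules with interchangeable outputs. This answers Rattray's question, in his data model, for all such rules at once.

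Equivariance has been used before to obtain lower bounds, by replacing one target with a random member of its orbit \citep{ng04,abbe22}. Here that only supplies the random initial condition. The work is done by the reflections which fix the current memory, and which therefore act afresh at every step. The results are stated in section~\ref{sec_results} and proved in the appendices.

\section{Data model}

The model is that of \citet{rattray02}. The examples are independent copies of the sphered vector
\begin{equation}
\bm x=\bm A_s\bm s+\bm A_n\bm n ,
\end{equation}
where $[\bm A_s\;\bm A_n]$ is an unknown $N\times N$ orthogonal matrix, $\bm n$ is a standard Gaussian vector of dimension $N-M$, and $\bm s$ contains $M$ further independent sources. The number $M$ and the law of $\bm s$ are fixed as $N\to\infty$. Each $s_a$ is symmetric and non-Gaussian, with unit variance, a bounded density and $\E\,\e^{c|s_a|}<\infty$ for some $c>0$. Let $k$ be the lowest order at which some source has a non-Gaussian moment. Then $k$ is even and $k\geq4$. Uniform, Laplace and logistic sources have $k=4$.

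The lower bounds use only that the joint law of $\bm s$ is invariant under $\bm s\to-\bm s$, has a bounded density and an exponential tail, and has Gaussian moments below order $k$. The algorithms of section~\ref{sec_alg} respond identically to $\bm x$ and $-\bm x$. Skewed sources are therefore covered too, with $k$ the lowest even order of a non-Gaussian joint moment.

For comparison, if $M=1$ then any $T\gg N$ stored examples determine the source direction. Indeed, by the Vapnik--Chervonenkis theorem the empirical distribution functions of all projections converge uniformly. A projection with overlap $R$ has $k$th cumulant proportional to $R^k$, so it has the law of the source only if $R=\pm1$. The projection which best fits that law is thus a consistent estimate.

\section{Algorithms}
\label{sec_alg}

Below, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, $|\bm y|$ is the vector with entries $|y_i|$, and $\bm\sigma$ is a diagonal matrix with entries $\sigma_i=\pm1$. All maps are assumed measurable and may depend on $N$ and on the source law.

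\subsection{Square rules}

A square rule holds an $N\times N$ orthogonal matrix $\bm W^t$, forms the outputs $\bm y^t=(\bm W^t)^\tr\bm x^t$, and applies an orthogonal matrix $\bm G_t(\bm y^t)$ to them. This is the serial update of \citet{cardoso96} on sphered data. In terms of the $N\times M$ overlap matrix $\bm R=\bm W^\tr\bm A_s$,
\begin{equation}
\bm W^{t+1}=\bm W^t\bm G_t(\bm y^t)^\tr ,\qquad \bm R^{t+1}=\bm G_t(\bm y^t)\bm R^t .
\end{equation}
The initial matrix $\bm W^0$ is uniformly distributed and independent of the data.

A rule is \emph{sign-symmetric} if, for almost every $\bm y$,
\begin{equation}
\bm G_t(\bm\sigma\bm y)=\bm\sigma\bm G_t(\bm y)\bm\sigma\quad\mbox{for all }\bm\sigma .
\label{eqn_sign}
\end{equation}
The map $\bm G_t$ may be chosen using an independent random seed and the whole history of magnitudes $|\bm y^0|,\ldots,|\bm y^{t-1}|$. Each output may therefore have its own learning rate and non-linearity, adapted to running estimates of its kurtosis, for example.

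A rule is \emph{exchangeable} if, for almost every $\bm y$,
\begin{equation}
\bm G_t(\bm P\bm y)=\bm P\bm G_t(\bm y)\bm P^\tr\quad\mbox{for all signed permutation matrices }\bm P .
\label{eqn_exch}
\end{equation}
In this case $\bm G_t$ may be chosen in any way before $\bm x^t$ arrives, even by an oracle which knows the mixing matrix. The standard example is the relative, or natural, gradient rule on the orthogonal group,
\begin{equation}
\bm G_t(\bm y)=\exp\left[\pm\eta_t\left(\bm\phi(\bm y)\bm y^\tr-\bm y\bm\phi(\bm y)^\tr\right)\right] ,
\label{eqn_ng}
\end{equation}
with one odd function $\phi$ applied to all outputs.

\subsection{Algorithms with a symmetric matrix memory}

A \emph{matrix algorithm} holds a real symmetric $N\times N$ matrix $\bm\Sigma$ and a list $\bm c$ of real scalars, of unlimited length. It passes from $(\bm\Sigma,\bm c,\bm x)$ to a new state $(\bm\Sigma',\bm c')$, and from each state it computes a unit vector $\hat{\bm a}$ as its estimate. Both operations may be randomised. The only requirement is that they be coordinate-free. That is, for orthogonal $\bm O$, replacing $(\bm\Sigma,\bm x)$ by $(\bm O\bm\Sigma\bm O^\tr,\bm O\bm x)$ replaces $(\bm\Sigma',\bm c')$ by $(\bm O\bm\Sigma'\bm O^\tr,\bm c')$ and $\hat{\bm a}$ by $\bm O\hat{\bm a}$, in law. Initially $\bm\Sigma=\bm W^0\bm\Lambda^0(\bm W^0)^\tr$ for some diagonal $\bm\Lambda^0$, which may be zero.

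Examples include Cardoso's fourth-order method, the spectral estimators built on $\sum_t f(\|\bm x^t\|)\bm x^t(\bm x^t)^\tr$, and versions of these which reweight each example using the current matrix. The Hebbian rule of \citet{hyva98}, with odd non-linearities and exact orthonormalisation, is included for any number of units $\bm w_i$, by storing $\sum_i i\,\bm w_i\bm w_i^\tr$.

\begin{lemma}
\label{lem_equiv}
Every matrix algorithm can be realised by a sign-symmetric rule, with $\hat{\bm a}^t=\bm W^t\bm u^t$ for a unit vector $\bm u^t$ depending only on the seed and the past magnitudes.
\end{lemma}

\begin{proof}
Suppose that $\bm\Sigma=\bm W\bm\Lambda\bm W^\tr$, where the diagonal matrix $\bm\Lambda$ and the list $\bm c$ depend only on the seed and the past magnitudes. Write $\bm y=\bm\sigma|\bm y|$. Then $(\bm\Sigma,\bm x)$ is the image of $(\bm\Lambda,|\bm y|)$ under $\bm O=\bm W\bm\sigma$. Run the update on $(\bm\Lambda,\bm c,|\bm y|)$, using the seed, and diagonalise the resulting matrix measurably as $\bm G_*^\tr\bm\Lambda'\bm G_*$. The true new matrix is then, in law, $\bm W\bm G^\tr\bm\Lambda'\bm G\bm W^\tr$ with $\bm G(\bm y)=\bm\sigma\bm G_*\bm\sigma$, and this map satisfies~(\ref{eqn_sign}). Take $\bm u$ to be the estimate computed from $(\bm\Lambda,\bm c)$.
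\end{proof}

Conversely, a sign-symmetric rule becomes a matrix algorithm on storing $\bm W\,\mathrm{diag}(1,\ldots,N)\,\bm W^\tr$ and the past magnitudes.

\section{Learning times for large input dimension}
\label{sec_results}

Overlaps of order $N^{-1/2}$ are what a random guess achieves. Given $\epsilon>0$, say that a rule is \emph{trapped until time $T$} if
\begin{equation}
|R^t_{ia}|\leq N^{-1/2+\epsilon}\quad\mbox{for all } i,\ a\mbox{ and all }t\leq T .
\end{equation}
The limits in theorems~\ref{thm_sign} and~\ref{thm_exch} are uniform over the rules concerned.

\subsection{The barrier at $N^{k/2}$}

\begin{theorem}
\label{thm_sign}
Fix $\epsilon>0$. With probability tending to one, a sign-symmetric rule is trapped until time $N^{k/2-\epsilon}$. If the unit vectors $\bm u^t$ depend only on the seed and the past magnitudes then, with probability tending to one, also $\|(\bm R^t)^\tr\bm u^t\|\leq N^{-1/2+\epsilon}$ throughout that time.
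\end{theorem}

Together with lemma~\ref{lem_equiv} this gives the main conclusion.

\begin{corollary}
Fix $\epsilon>0$. With probability tending to one, the estimates of any matrix algorithm satisfy $\|\bm A_s^\tr\hat{\bm a}^t\|\leq N^{-1/2+\epsilon}$ for all $t\leq N^{k/2-\epsilon}$.
\end{corollary}

The class cannot be enlarged by even one stored vector $\bm e$ while the scalars and the computation remain unlimited. For fixed generic $\bm\Sigma$ and $\bm e$, the invariants $\bm e^\tr\bm\Sigma^j\bm x$ with $0\leq j<N$ record each example completely, and then $T\gg N$ examples suffice.

The difficulty in theorem~\ref{thm_sign} is that single steps need not be small or uninformative. A rule may rotate each new example onto an output, and so hold $N$ orthonormalised examples at once. The proof, in appendix~\ref{app_sign}, is a bootstrap. By symmetry the rows of $\bm R$ always have independent random signs. While all rows are small, these signs make the magnitudes $|\bm y|$ nearly uninformative and give control of every moment of $\bm R$. The change in a high moment is then bounded by a martingale, uniformly over directions, and this shows that the rows stay small.

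\subsection{Trapping of rules with interchangeable outputs}

Define the \emph{mobility} of a map $\bm G$ by
\begin{equation}
\delta(\bm G)=1-\frac1N\sum_{i,j}\E\,G_{ij}(\bm z)^4 ,\qquad \bm z\sim{\cal N}(\bm 0,\bm I) .
\end{equation}
It vanishes only for maps which merely relabel the outputs or change their signs.

\begin{theorem}
\label{thm_exch}
Fix $\epsilon>0$ and $b>0$. With probability tending to one, an exchangeable rule is trapped until time $N^{k/2+1-\epsilon}$. If it always has $\delta(\bm G_t)\geq N^{-k/2-1+\epsilon}$ then, with probability tending to one, it is trapped until time $N^b$.
\end{theorem}

Consider rule~(\ref{eqn_ng}) with non-linear $\phi$ of polynomial growth and $N^{-2}\leq\eta\leq N^{-1-\epsilon}$. Expanding the exponential gives $\delta\sim4\eta^2N[\E\phi(z)^2-(\E z\phi(z))^2]$. For $k=4$ the theorem therefore gives trapping beyond every polynomial time for $N^{-2+\epsilon}\leq\eta\leq N^{-1-\epsilon}$, and a learning time of at least $N^{3-\epsilon}$ under every schedule. These are the two scales which \citet{rattray02} found for a single unit.

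\subsection{Rules which attain the bounds}

Let $M=1$, and let $\kappa\neq0$ be the $k$th cumulant of the source. For $p=2$ or $p=4$ define
\begin{equation}
\begin{split}
\bm G(\bm y)&=\exp(\eta\bm F) ,\qquad \bm F=\chi\,(\bm b\bm y^\tr-\bm y\bm b^\tr) ,\\
\chi&=\mathrm{Sign}(\kappa)\cos\left(\frac{\|\bm y\|^2-N}{\sqrt N}-\frac{(k-p)\pi}{4}\right) ,
\end{split}
\label{eqn_rules}
\end{equation}
where $\bm b=(y_1,0,\ldots,0)^\tr$ for $p=2$ and $\bm b=(y_1^3,\ldots,y_N^3)^\tr$ for $p=4$. The first rule is sign-symmetric and the second is exchangeable. Each costs $O(N^2)$ operations per step, because $\bm F$ has rank at most two.

\begin{theorem}
\label{thm_upper}
Fix $\epsilon>0$. Let $T=\lceil N^{k/2+\epsilon}\rceil$ for $p=2$ and $T=\lceil N^{k/2+1+\epsilon}\rceil$ for $p=4$. With a suitable constant learning rate, rule~(\ref{eqn_rules}) gives $\max_i|R^T_i|\to1$ in probability.
\end{theorem}

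The exponent $k/2$ is already known to be achievable by weighting with the norm, and the ratio argument in the proof is of the kind used by \citet{li20}. The purpose of theorem~\ref{thm_upper} is to show that each lower bound is met within its own class.

\section{Conclusion}

For one non-Gaussian source, the least number of examples is $N^{\gamma+o(1)}$ with the following exponents.
\begin{center}
\begin{tabular}{lcc}
Class of learner & $\gamma$ & $\gamma$ for $k=4$\\ \hline
Unrestricted & $1$ & $1$\\
Matrix algorithm, or sign-symmetric rule & $k/2$ & $2$\\
Exchangeable rule & $k/2+1$ & $3$
\end{tabular}
\end{center}
The second line is the conjectured threshold for efficient algorithms, obtained here with no limit on computation. The third shows that no non-linearity, lateral interaction or learning rate can remove the cubic learning time while the outputs remain interchangeable. Singling out one output is enough to remove it.

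Several cases are not covered. The number of non-Gaussian sources is fixed. The de-mixing matrix is orthogonal, so the unconstrained rules of \citet{bell95} and \citet{amari96} are treated only through their orthogonal counterpart~(\ref{eqn_ng}). Momentum, mini-batches and repeated passes are also excluded. It would be particularly interesting to know whether theorem~\ref{thm_sign} survives when an update may use a block of $N^{1-\epsilon}$ examples, since a single block of $N^{1+\epsilon}$ solves the problem.

\appendix

\section{Averaging the likelihood over signs}
\label{app_walsh}

Fix $0<h\leq1/100$ and an even integer $m\geq k$. They will be chosen later, $h$ first. Put
\begin{equation}
H=N^h,\qquad\Gamma=H^{1/4},\qquad\omega=(H/N)^{1/4},\qquad\ell=\log^4N .
\end{equation}
Positive constants $C,c$ may depend on $h,m,M$ and the source law, but not on the rule, and $N$ is taken large. A quantity is \emph{negligible} if it is smaller than every inverse power of $N$. Write $\E_\sigma$ for the average over uniform signs, $\sigma_S=\prod_{i\in S}\sigma_i$ (and similarly for other vectors), and $\gamma_N$ for the standard Gaussian measure on $\mathbb R^N$.

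Two standard forms of hypercontractivity are used \citep[chapters 9--11]{odonnell14}.
\begin{itemize}
\item[(H1)] If $f(\bm\sigma)=\sum_Sf_S\sigma_S$ and $0\leq q\leq1$, then $\sum_Sq^{|S|}f_S^2\leq(\E_\sigma|f|^{1+q})^{2/(1+q)}$.
\item[(H2)] If $f$ is a polynomial of degree at most $j$ in independent uniform signs or standard Gaussians, with $\E f^2\leq b^2$, then $\Prob(|f|>x)\leq C_j\exp[-c_j(x/b)^{2/j}]$ for $x>0$.
\end{itemize}

In appendices~\ref{app_walsh}--\ref{app_exch} the sources are conditioned on $\|\bm s\|^2\leq\ell$. Over polynomially many steps this changes probabilities negligibly. The ratio $L$ of the source density to the Gaussian density is then at most $\e^\ell$. Given $\bm R$, the output $\bm y$ has density $g(\bm R,\bm y)=L(\bm R^\tr\bm y)$ with respect to $\gamma_N$.

We begin with the Hermite expansion familiar from the statistical query and low-degree literature. Define symmetric tensors $\bm J_n$ by
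\[
\E\,\e^{\bm\lambda\cdot\bm s-\|\bm\lambda\|^2/2}=\sum_n\langle\bm J_n,\bm\lambda^{\otimes n}\rangle/\sqrt{n!} .
\]
Let $\bm R_i\in\mathbb R^M$ be the rows of $\bm R$ and let $\varphi_\alpha$ be the orthonormal Hermite polynomials. Comparing generating functions gives
\begin{equation}
g(\bm R,\cdot)=\sum_n\sum_{|\alpha|=n}\sqrt{n!/\alpha!}\;\Big\langle\bm J_n,\bigotimes_i\bm R_i^{\otimes\alpha_i}\Big\rangle\,\varphi_\alpha .
\label{eqn_hermite}
\end{equation}
The degree $n$ parts of $g(\bm R,\cdot)$ and $g(\bm R',\cdot)$ have inner product $\langle\bm J_n,(\bm R^\tr\bm R')^{\otimes n}\bm J_n\rangle$.

The norm $\|\bm J_n\|$ is bounded for each fixed $n$, and is negligible for $0<n<k$. Also $\sum_n\|\bm J_n\|^2=\E L(\bm s)\leq\e^\ell$. Mehler's formula,
\[
\sum_\alpha q^{|\alpha|}\varphi_\alpha(\bm s)^2=(1-q^2)^{-M/2}\e^{q\|\bm s\|^2/(1+q)},
\]
and Jensen's inequality give $\sum_n\|\bm J_n\|^2\ell^{-n}\leq C$. Hence, for $0\leq q\leq1$,
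\begin{equation}
\sum_{n\geq n_0}\|\bm J_n\|^2q^n\leq C(\ell q)^{n_0}+\e^\ell\,1\{q>1/\ell\} .
\label{eqn_series}
\end{equation}

Now expand in the signs,
\begin{equation}
g(\bm\sigma\bm R,\bm z)=g(\bm R,\bm\sigma\bm z)=\sum_Sg_S(\bm R,\bm z)\,\sigma_S .
\end{equation}
Positivity gives $|g_S|\leq g_\emptyset$, and $g_S=0$ for odd $|S|$ because $L$ is even.

Call $\bm R$ \emph{flat} if $\|\bm R_i\|^2\leq H/N$ for all $i$. Let $\bm R^{(il)}$ be $\bm R$ with rows $i$ and $l$ exchanged. Call $(\bm R,\bm z)$ \emph{good} if $\bm R$ is flat and the following hold, with $j=|S|$:
\begin{gather}
\max_i|z_i|\leq\log N,\qquad\tfrac12\leq g_\emptyset\leq\tfrac32 ,\tag{G1}\\
|g_S|\leq\Gamma\omega^{2j+\max(k-j,0)}\quad\mbox{for }2\leq j\leq m ,\tag{G2}\\
\sum_{2\leq|S|\leq m}\Big(g_S-\sqrt{j!}\,z_S\big\langle\bm J_j,\textstyle\bigotimes_{i\in S}\bm R_i\big\rangle\Big)^2\leq\Gamma^2\omega^4 ,\tag{G3}\\
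|g_{\{i,l\}}(\bm R,\bm z)-g_{\{i,l\}}(\bm R^{(il)},\bm z)|\leq\Gamma\omega^{k+4}\quad\mbox{for }i\neq l .\tag{G4}
\end{gather}
Goodness is unchanged by $\bm R\to\bm\sigma\bm R$ and, separately, by $\bm z\to\bm\sigma\bm z$.

\begin{lemma}
\label{lem_good}
For flat $\bm R$ we have $\int(g_\emptyset-1)^2\rd\gamma_N\leq C(\ell\omega^2)^k$, and the $\bm z$ for which $(\bm R,\bm z)$ is not good have uniformly negligible $\gamma_N$-measure. Every good pair satisfies
\begin{equation}
\sum_S\ell^{-|S|}g_S^2\leq C .\tag{G5}
\end{equation}
\end{lemma}

\begin{proof}
Let $q\leq1$ be the operator norm of $\bm R^\tr\bm\sigma\bm R$. The degree $n$ part of any $g_S$ has squared $L^2(\gamma_N)$ norm at most $\|\bm J_n\|^2\E_\sigma q^n$. The entries of $\bm R^\tr\bm\sigma\bm R$ are sums of independent signs with variance at most $\sum_i\|\bm R_i\|^4\leq M\omega^4$. By Hoeffding's inequality and~(\ref{eqn_series}), for each fixed $n_0$ the part of $g_S$ of degree at least $n_0$ has squared norm at most
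\begin{equation}
C_{n_0}(\ell\omega^2)^{n_0} .
\label{eqn_tail}
\end{equation}
Taking $n_0=k$ proves the first assertion.

For the low degrees put $\varrho_i=\max(\|\bm R_i\|,N^{-1/2})$, so that $\varrho_i\leq\omega^2$ and $\sum_i\varrho_i^2\leq M+1$. The function $g_S$ consists of the terms in~(\ref{eqn_hermite}) with $\alpha=1_S+2\beta$ for a multi-index $\beta$. Its degree $n$ part therefore has squared norm at most
\begin{equation}
n!\,\|\bm J_n\|^2\varrho_S^2\Big(\sum_i\varrho_i^4\Big)^{(n-j)/2}\leq C_n\|\bm J_n\|^2\varrho_S^2\,\omega^{2(n-j)} .
\label{eqn_low}
\end{equation}
In (G2), only degrees $n\geq\max(j,k)$ contribute more than negligibly, and each has norm at most $C_n\omega^{2j+\max(k-j,0)}$. In (G3) the degree $j$ part has been subtracted, so each remaining degree has norm at most $C_n\varrho_S\omega^2$, while $\sum_S\varrho_S^2\leq\e^{M+1}$. In (G4) the terms with $\beta_i=\beta_l=0$ cancel, since $\bm J_n$ is symmetric. One factor of the sum of fourth powers in~(\ref{eqn_low}) is then replaced by $\varrho_i^4+\varrho_l^4$, leaving norm at most $C_n\|\bm J_n\|\omega^{n+4}$.

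Each condition thus allows a factor $\Gamma$ beyond these norms. Apply (H2) to the degrees below $n_0$ and Chebyshev's inequality with~(\ref{eqn_tail}) to the rest. Since $n_0$ is arbitrary, and there are only polynomially many sets $S$, the failure probability is negligible. The same argument applies to $g_\emptyset-1$, and the bound on $\max_i|z_i|$ is a Gaussian tail estimate.

Finally, (G5) is (H1) with parameter $1/\ell$, because $\E_\sigma g^{1+1/\ell}\leq\e\,g_\emptyset$.
\end{proof}

\section{Proof of the barrier for sign-symmetric rules}
\label{app_sign}

We may assume $\epsilon<1$. Let $T=\lfloor N^{k/2-\epsilon}\rfloor$. Choose $h\leq\epsilon/(6k)$, so that $TH^{6k}\leq N^{k/2}$, and then choose $m$ so that $TN^2H^{-m/2}\to0$. Let $\tau$ be the first time at which $(\bm R^t,\bm y^t)$ is not good.

\subsection{Removing the information in the magnitudes}

Set $\tilde g=g/g_\emptyset$ on good pairs and $\tilde g=1$ elsewhere. Then $\E_\sigma\tilde g(\bm R,\bm\sigma\bm z)=1$ always. Let $\tilde\Prob$ be the law of the process in which $\bm y^t$ has density $\tilde g(\bm R^t,\cdot)$. Under $\tilde\Prob$ each vector $\bm\zeta^t=|\bm y^t|$ has the law of Gaussian magnitudes and is independent of the past.

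On $\{\tau>T\}$ the true law has density $Z=\prod_{t\leq T}g_\emptyset(\bm R^t,\bm\zeta^t)$ with respect to $\tilde\Prob$. Define $Z$ everywhere by replacing a factor with one when $\bm R^t$ is not flat. Each factor has conditional mean one and, by lemma~\ref{lem_good}, conditional variance at most $C(\ell\omega^2)^k=o(1/T)$. Hence $\tilde\E(Z-1)^2\to0$. It therefore suffices to show that, with $\tilde\Prob$-probability tending to one, $\tau>T$ and the bound on $(\bm R^t)^\tr\bm u^t$ holds.

Work under $\tilde\Prob$ and condition on the seed and on all the $\bm\zeta^t$. The maps $\bm G_t$ and the vectors $\bm u^t$ are now fixed, and $\bm R^0$ is still uniform. Let $\rho_t$ be the law of $\bm R^t$ restricted to $\{\tau\geq t\}$. Let $\nu_t$ be its further restriction to those $\bm R$ for which $(\bm R,\bm\zeta^t)$ is good. These measures have mass at most one and obey
\begin{equation}
\int f\,\rd\rho_{t+1}=\E_\sigma\int\tilde g(\bm R,\bm\sigma\bm\zeta^t)\,f\big(\bm G_t(\bm\sigma\bm\zeta^t)\bm R\big)\,\rd\nu_t(\bm R) .
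\label{eqn_rec}
\end{equation}
By~(\ref{eqn_sign}) and induction, both are invariant under $\bm R\to\bm\sigma\bm R$. Write $\tilde g_S(\bm R)=g_S(\bm R,\bm\zeta^t)/g_\emptyset(\bm R,\bm\zeta^t)$.

\subsection{The overlap is evenly spread}

\begin{lemma}
\label{lem_spread}
For $t\leq T$, unit vectors $\bm\theta,\bm\theta'\in\mathbb R^M$ and any $\bm w\in\mathbb R^N$,
\[
\Big\|\sqrt N\sum_iw_i\big[(\bm R\bm\theta)_i(\bm R\bm\theta')_i-\bm\theta\cdot\bm\theta'/N\big]\Big\|_{L^m(\nu_t)}\leq CH^{-4}\|\bm w\| .
\]
\end{lemma}

\begin{proof}
By polarisation take $\bm\theta'=\bm\theta$. Put $\bm v=\bm R\bm\theta$, $\bm v'=\bm R'\bm\theta$, $\lambda=H^4\sqrt N$ and
\[
\Psi(\rho)=\iint\e^{\lambda\bm v\cdot\bm v'}\rd\rho(\bm R)\,\rd\rho(\bm R') .
\]
The kernel is positive definite, so $\Psi$ is convex. It is also invariant under orthogonal maps and decreases under restriction. Apply convexity to~(\ref{eqn_rec}), and then average over the signs of the rows of $\bm R$:
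\begin{align*}
\Psi(\rho_{t+1})&\leq\iint\e^{\lambda\bm v\cdot\bm v'}\sum_S\tilde g_S(\bm R)\tilde g_S(\bm R')\,\rd\nu_t\rd\nu_t\\
&=\iint\prod_i\cosh(\lambda v_iv_i')\sum_S\tilde g_S(\bm R)\tilde g_S(\bm R')\prod_{i\in S}\tanh(\lambda v_iv_i')\,\rd\nu_t\rd\nu_t .
\end{align*}
The term $S=\emptyset$ gives $\Psi(\nu_t)$. By flatness each $|\tanh|$ is at most $\vartheta=H^5N^{-1/2}$, and $\vartheta\geq\omega^2$. Using (G2) for $|S|<k$ and (G5) for $|S|\geq k$,
\[
\sum_{S\neq\emptyset}\vartheta^{|S|}\tilde g_S^2\leq C\sum_{j=2}^{k-2}\Gamma^2H^j\omega^{2(k-j)}\vartheta^j+C(\ell\vartheta)^k\leq CH^{6k-1}N^{-k/2}=o(1/T) .
\]
By the Cauchy--Schwarz inequality, $\Psi(\rho_{t+1})\leq(1+o(1/T))\Psi(\nu_t)$. Hence $\Psi(\nu_t)\leq2\Psi(\rho_0)\leq2\e^{\lambda^2/2N}$.

Let $d_i=\sqrt N(v_i^2-1/N)$, so that $N\sum_iv_i^2v_i'^2=1+\bm d\cdot\bm d'$. We have $\log\cosh x\geq x^2/2-x^4/12$ and $\lambda^4\sum_iv_i^4v_i'^4\leq H^{19}/N\to0$. It follows that
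\[
\iint\exp\big(\tfrac12H^8\,\bm d\cdot\bm d'\big)\,\rd\nu_t\rd\nu_t\leq4 .
\]
Every term of the exponential series is non-negative after integration, because $\iint(\bm d\cdot\bm d')^n=\|\int\bm d^{\otimes n}\rd\nu_t\|^2$. The term $n=m$ gives $\|\int\bm d^{\otimes m}\rd\nu_t\|\leq CH^{-4m}$. Pairing with $\bm w^{\otimes m}$ proves the lemma.
\end{proof}

\subsection{A moment bound in every direction}

Fix a unit vector $\bm\theta\in\mathbb R^M$. Put $f_{\bm u}(\bm R)=(\sqrt N\bm u^\tr\bm R\bm\theta)^m$ and $\psi_t(\bm u)=\int f_{\bm u}\rd\rho_t$.

\begin{lemma}
\label{lem_moment}
For all $t\leq T$ and all unit vectors $\bm u\in\mathbb R^N$, $\psi_t(\bm u)\leq N$.
\end{lemma}

\begin{proof}
Initially $\psi_0\leq C$. Assume the bound at all times before $t_*$, and define
\[
Y_t(\bm u,\bm\sigma)=\frac1N\int\big(\tilde g(\bm R,\bm\sigma\bm\zeta^t)-1\big)f_{\bm u}(\bm R)\,\rd\nu_t .
\]
With $\bm G=\bm G_t(\bm\sigma\bm\zeta^t)$, equation~(\ref{eqn_rec}) gives
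\[
\psi_{t+1}(\bm u)\leq\E_\sigma\big[\psi_t(\bm G^\tr\bm u)+NY_t(\bm G^\tr\bm u,\bm\sigma)\big].
\]
Take independent \emph{uniform} signs $\bm\sigma^t$, and set $\bm z^t=\bm\sigma^t\bm\zeta^t$, $\bm U_0=\bm I$ and $\bm U_{t+1}=\bm G_t(\bm z^t)\bm U_t$. When the last inequality is iterated backwards from $t_*$, the argument of $Y_t$ is $\bm U_t\bm U_{t_*}^\tr\bm u$. Therefore
\begin{equation}
\psi_{t_*}(\bm u)\leq C+N\,\E\sup_{\|\bm w\|=1}\Big|\sum_{t<t_*}Y_t(\bm U_t\bm w,\bm\sigma^t)\Big| .
\label{eqn_mart}
\end{equation}
For fixed $\bm w$ the sum is a martingale, however large the rotations are. It remains to show that the expectation is $o(1)$, uniformly in $t_*$.

The sum is a homogeneous polynomial of degree $m$ in $\bm w$. By polarisation its Lipschitz constant on the sphere is at most $C$ times its supremum. At the cost of a factor two, $\bm w$ can thus be restricted to a fixed net of $C^N$ points.

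\medskip\noindent\emph{Tails of one term.} Put $a_i=\sqrt Nu_i(\bm R\bm\theta)_i$ and $V=\|\bm a\|^2$, and expand $(\sum_i\sigma_ia_i)^m=\sum_Sf_S\sigma_S$. The inequalities of Khintchine and Jensen, with sign invariance and the induction hypothesis, give
\begin{equation}
\Big(\sum_Sf_S^2\Big)^{1/2}\leq CV^{m/2},\qquad\int V^{m/2}\rd\nu_t\leq\psi_t(\bm u)\leq N .
\label{eqn_V}
\end{equation}
Sign invariance also gives
\begin{equation}
Y_t(\bm u,\bm\sigma)=\frac1N\sum_{2\leq|S|\leq m}\sigma_S\int\tilde g_Sf_S\,\rd\nu_t .
\label{eqn_Y}
\end{equation}
By (G2),~(\ref{eqn_V}) and Minkowski's inequality, the part of degree $j$ in $\bm\sigma$ has $L^2$ norm at most $C\Gamma\omega^{2j+\max(k-j,0)}$. Only even $j$ occur. For $x\leq1$ the exponent in (H2) is at least $cxN^{3/2}H^{-2}$ when $j=2$, and at least $c\sqrt xNH^{-2}$ when $j\geq4$. Consequently
\begin{equation}
\E_\sigma Y_t^2\leq C\Gamma^2\omega^{2k+4},\qquad
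\Prob(|Y_t|>x)\leq C\e^{-cNH^2x}\quad\mbox{for }0<x\leq H^{-8} .
\label{eqn_Ytail}
\end{equation}
Call a term \emph{large} if its modulus exceeds $H^{-8}$.

\medskip\noindent\emph{The small terms.} Let $Y_t'=Y_t1\{|Y_t|\leq H^{-8}\}$. Since $Y_t$ has mean zero,~(\ref{eqn_Ytail}) shows that the mean of $Y_t'$ is negligible. It also gives $\Prob(NH|Y_t'|>x)\leq C\e^{-cHx}$ for every $x>0$. Using $\e^x\leq1+x+x^2+\e^{|x|}1\{|x|>1\}$, we obtain
\[
\E_\sigma\e^{\pm NHY_t'}\leq1+CN^2H^2\Gamma^2\omega^{2k+4}\leq1+N/T .
\]
For fixed $\bm w$, the small terms in~(\ref{eqn_mart}) therefore have a sum of modulus at most $H^{-1/2}$, except with probability $2\exp(N-N\sqrt H)$.

Each term is large with conditional probability at most $C\exp(-cNH^{-6})$. A union bound over sets of times shows that there are more than $H^7$ large terms with probability at most $\exp(-cNH)$. Both conclusions hold simultaneously on the net, outside an event of negligible probability.

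\medskip\noindent\emph{The large terms.} These are controlled by the deterministic bound
\begin{equation}
|Y_t(\bm u,\bm\sigma^t)|\leq C\ell^mN^{-2/m}\,\frac{(\bm u\cdot\bm z^t)^2}{N}+H^{-8} .
\label{eqn_point}
\end{equation}
We may assume $\max_i\zeta_i^t\leq\log N$, since otherwise $\nu_t=0$. Write $\bm z=\bm z^t$. By~(\ref{eqn_Y}) and (G1), the left side is at most $(2/N)\int|\sum_{S\neq\emptyset}g_S(\bm R,\bm z)f_S|\,\rd\nu_t$. By (G3), replacing each $g_S$ with its degree $|S|$ part changes the integrand by at most $C\Gamma\omega^2V^{m/2}$.

Each $\bm J_j$ with $j\leq m$ is a combination, with bounded coefficients, of powers $\bm\theta'^{\otimes j}$ from a fixed finite set of unit vectors $\bm\theta'$. It is therefore enough to bound $\sum_{|S|=j}f_Sb_S$ for $2\leq j\leq m$, where $b_i=z_i(\bm R\bm\theta')_i$. Here $\|\bm b\|\leq\log N$ and $\max_i|b_i|\leq\omega^2\log N$.

This sum is the coefficient of $\xi^j$ in the $m$th moment of $\sum_i\sigma_ia_i$, when the signs are independent with means $\xi b_i$. The first cumulant is $\xi\,\bm a\cdot\bm b$. The cumulant of order $n\geq2$ is $\sum_ia_i^nq_n(\xi b_i)$ for a fixed polynomial $q_n$. Its constant term in $\xi$ is $O(V^{n/2})$ and its other coefficients are $O(V^{n/2}\max_i|b_i|)$. Expressing the moment through cumulants, and using $|\bm a\cdot\bm b|\leq\sqrt V\log N$, gives
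\[
\Big|\sum_{|S|=j}f_Sb_S\Big|\leq C\ell^m\big[(\bm a\cdot\bm b)^2V^{m/2-1}+\omega^2V^{m/2}\big] .
\]
Lemma~\ref{lem_spread} with $w_i=u_iz_i$ shows that
\[
\|\bm a\cdot\bm b\|_{L^m(\nu_t)}\leq|\bm u\cdot\bm z|/\sqrt N+CH^{-4}\log N .
\]
By H\"older's inequality and~(\ref{eqn_V}), the integral of $(\bm a\cdot\bm b)^2V^{m/2-1}$ is at most the square of this times $N^{1-2/m}$. Since $\Gamma\omega^2=o(H^{-8})$, bound~(\ref{eqn_point}) follows.

Now put $\hat{\bm z}^t=\bm U_t^\tr\bm z^t/\sqrt N$, omitting times with $\nu_t=0$. These vectors have norm at most $\log N$. For $t'<t$, conditionally on the earlier signs, $\hat{\bm z}^t\cdot\hat{\bm z}^{t'}$ is a sum of independent signs with variance at most $\ell/N$. Outside a negligible event all these inner products are at most $N^{-1/4}$ in modulus. The Gram matrix of at most $H^7$ of the vectors then has operator norm at most $\ell$. Thus $\sum(\bm w\cdot\hat{\bm z}^t)^2\leq\ell$ over the large terms, and by~(\ref{eqn_point}) their total modulus is at most $C\ell^{m+1}N^{-2/m}+H^{-1}=o(1)$.

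The exceptional events contribute negligibly to~(\ref{eqn_mart}), because~(\ref{eqn_point}) gives $|Y_t|\leq1$ always. Hence $\psi_{t_*}\leq C+o(N)\leq N$.
\end{proof}

Apply lemma~\ref{lem_moment} to each column of $\bm R$. Markov's inequality gives
\[
\rho_t\big(\|\bm R^\tr\bm u\|^2>H/N\big)\leq CNH^{-m/2}
\]
for every unit $\bm u$. Summing over $t\leq T$, the $N$ coordinate vectors and $\bm u^t$ gives $O(TN^2H^{-m/2})=o(1)$. Now remove the conditioning. By lemma~\ref{lem_good}, the $\tilde\Prob$-probability that some flat $\bm R^t$ with $t\leq T$ fails to form a good pair with $\bm y^t$ is negligible. So, with probability tending to one, $\tau>T$ and $\|(\bm R^t)^\tr\bm u^t\|^2\leq H/N$ for all $t\leq T$. This proves theorem~\ref{thm_sign}.

\section{Proof of trapping for exchangeable rules}
\label{app_exch}

Let $\bm r$ be $\sqrt N$ times a fixed column of $\bm R$, and put $\Phi(\bm R)=\sum_ir_i^m=N\mu$. Note that $\mu\geq1$.

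\begin{lemma}
\label{lem_drift}
If $\bm R$ is flat, $\bm G$ satisfies~(\ref{eqn_exch}) and $\bm y$ has density $g(\bm R,\cdot)$, then
\[
\E\,\Phi(\bm G(\bm y)\bm R)\leq\big(1-\tfrac18\delta(\bm G)+H^{k+1}N^{-k/2-1}\big)\Phi(\bm R)+2N^2 .
\]
\end{lemma}

\begin{proof}
For any real $a_j$, with $V=\sum_ja_j^2$, write
\begin{equation}
\Big(\sum_j\sigma_ja_j\Big)^m=\sum_ja_j^m+m\sum_{j\neq l}\sigma_j\sigma_la_j^{m-1}a_l+Q(\bm\sigma) .
\label{eqn_split}
\end{equation}
We claim that $(\E_\sigma Q^2)^{1/2}\leq C\,\Xi$, where $\Xi=V^{m/2}-\sum_ja_j^m$. Let $|a_1|$ be largest and $V'=V-a_1^2$. Then $\Xi\geq V^{m/2-1}V'$. Expand the left side of~(\ref{eqn_split}) in powers of $\sum_{l>1}\sigma_la_l$. The powers zero and one are the displayed terms with $j=1$. The higher powers, and the displayed terms with $j>1$, have total $L^2$ norm at most $CV^{m/2-1}V'$. This proves the claim.

By~(\ref{eqn_exch}), the expected change in $\Phi$ is unaltered if $\bm R$ is replaced by $\bm\sigma\bm\pi\bm R$ for a permutation matrix $\bm\pi$. It therefore equals the $\gamma_N$-average over $\bm z$ of
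\[
\E_\pi\E_\sigma\,g(\bm\sigma\bm\pi\bm R,\bm z)\big[\Phi(\bm G(\bm z)\bm\sigma\bm\pi\bm R)-\Phi(\bm R)\big] ,
\]
with $\bm\pi$ uniform. Fix $\bm z$, write $\bm G=\bm G(\bm z)$, and let $\bm r$ now denote the permuted column. Apply~(\ref{eqn_split}) to row $i$ with $a_j=G_{ij}r_j$. The last expression becomes $I_1+I_2+I_3$, where
\[
I_1=-\E_\pi\,g_\emptyset\sum_j\Big(1-\sum_iG_{ij}^m\Big)r_j^m,\quad
I_2=m\langle\bm B,\hat{\bm G}^\tr\bm G\rangle,\quad
I_3=\E_\pi\sum_i\E_\sigma[gQ_i] .
\]
Here $\hat G_{ij}=G_{ij}^{m-1}$, $B_{jj}=0$ and $B_{jl}=\E_\pi[r_j^{m-1}r_l\,g_{\{j,l\}}(\bm\pi\bm R,\bm z)]$.

We may estimate these as though every pair $(\bm\pi\bm R,\bm z)$ were good. On the other pairs, the errors are at most a power of $N$ times sums of functions $1+g_\emptyset(\bm R',\bm z)$ with $\bm R'$ flat. These have bounded $L^2(\gamma_N)$ norm, so by lemma~\ref{lem_good} and the Cauchy--Schwarz inequality the errors have negligible average.

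Put $\Delta=N-\sum_{ij}G_{ij}^m$, so that $N-\sum_{ij}G_{ij}^4\leq\Delta\leq N$. By (G1), $I_1\leq-\mu\Delta/2$.

By (G5), $|I_3|\leq C\ell^{m/2}\sum_i\E_\pi\Xi_i$. Each $\Xi_i$ is a combination of degree $m$ monomials in $\bm r$, with even exponents and at least two distinct indices. Its coefficients are non-negative and sum to $1-\sum_jG_{ij}^m$. Since $N^{-1}\sum_jr_j^2=1$, H\"older's inequality gives $N^{-1}\sum_jr_j^n\leq\mu^{(n-2)/(m-2)}$ for even $n$ between $2$ and $m$. Each monomial thus has $\bm\pi$-average at most $2\mu^{(m-4)/(m-2)}$, and
\[
|I_3|\leq C\ell^{m/2}\mu^{(m-4)/(m-2)}\Delta\leq\tfrac18\mu\Delta+N^2 .
\]

For $I_2$, split $\bm B$ into its symmetric and antisymmetric parts $\bm B^\pm$. By (G2), $|B^+_{jl}|\leq\Gamma\omega^{k+2}\mu$. Composing $\bm\pi$ with the transposition of $j$ and $l$ and using (G4) gives the smaller bound $|B^-_{jl}|\leq\Gamma\omega^{k+4}\mu$. This cancellation is the source of the extra factor $N$ in the learning time.

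Let $\bm D=\bm G-\hat{\bm G}$. Then $\|\bm D\|^2\leq\Delta$ and
\[
\hat{\bm G}^\tr\bm G=\bm I-\bm D^\tr\bm G,\qquad
\hat{\bm G}^\tr\bm G+\bm G^\tr\hat{\bm G}=\bm I+\hat{\bm G}^\tr\hat{\bm G}-\bm D^\tr\bm D .
\]
The first identity bounds the contribution of $\bm B^-$ to $I_2$ by
\[
mN\Gamma\omega^{k+4}\mu\sqrt\Delta\leq\tfrac18\mu\Delta+C\Gamma^2H^2\omega^{2k}\mu .
\]
In the second, the off-diagonal entries of $\hat{\bm G}^\tr\hat{\bm G}$ have total modulus at most $\sum_i\sum_{j\neq l}G_{ij}^2G_{il}^2\leq\Delta$, and the entries of $\bm D^\tr\bm D$ have total modulus at most $N\Delta$. So $\bm B^+$ contributes at most $CN\Gamma\omega^{k+2}\mu\Delta=o(1)\mu\Delta$. Altogether
\[
I_1+I_2+I_3\leq-\tfrac18\mu\Delta+H^{k+1}N^{-k/2}\mu+N^2 .
\]
The average of $\Delta$ over $\bm z$ is at least $N\delta(\bm G)$, which completes the proof.
\end{proof}

Choose $h\leq\epsilon/(k+2)$. Let $T$ be either of the two times in theorem~\ref{thm_exch}. Under the corresponding hypothesis, the factor in lemma~\ref{lem_drift} is at most $1+1/T$. The lemma applies conditionally on the past, however $\bm G_t$ was chosen. If $\tau$ is the first time at which $\bm R^t$ is not flat, then induction from $\E\Phi(\bm R^0)\leq CN$ gives
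\[
\E[\Phi(\bm R^t);\tau\geq t]\leq CTN^2\quad\mbox{for }t\leq T .
\]
At time $\tau$ some column has $\Phi\geq(H/M)^{m/2}$. Hence $\Prob(\tau\leq T)\leq CT^2N^2H^{-m/2}$, which tends to zero for large enough $m$. This proves theorem~\ref{thm_exch}.

\section{Convergence of the two explicit rules}

Write $\bm v=\bm R$. Then $\bm y=\bm z+(s-\bm v\cdot\bm z)\bm v$ in law, where $\bm z$ is standard Gaussian in $\mathbb R^N$ and independent of $s$. The notation $\tilde O$ hides powers of $\log N$.

\medskip\noindent\emph{Mean update.} The polynomial $\E[\chi\,(\bm w\cdot\bm y)^p]$ in $\bm w$ is invariant under the orthogonal maps which fix $\bm v$. It therefore equals $\beta(\bm w\cdot\bm v)^p$ plus terms $(\bm w\cdot\bm v)^{p-2i}(\bm w\cdot\bm w)^i$ with $i\geq1$. The latter cancel in the antisymmetric matrix $\E\bm F$, leaving
\begin{equation}
(\E\bm F\bm v)_i=\beta v_i(d_i-\bar d),\qquad\bar d=\sum_jd_jv_j^2 ,
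\end{equation}
where $d_i=1\{i=1\}$ for $p=2$ and $d_i=v_i^2$ for $p=4$.

Take $\bm w=\bm v+\ii\bm v_\perp$, with $\bm v_\perp$ a unit vector orthogonal to $\bm v$. This gives $\beta=\E[\chi\,(s+\ii n)^p]$, where $n$ is standard Gaussian and $\|\bm y\|^2-s^2-n^2$ is an independent chi-squared variable $X$ with $N-2$ degrees of freedom. We have $\E\,\e^{\ii(X-N)/\sqrt N}\to\e^{-1}$. The moment $\E[(s^2+n^2)^j(s+\ii n)^p]$ would vanish for Gaussian $s$. It is therefore zero for $2j+p<k$ and equals $\kappa$ for $2j+p=k$. Taylor expansion of $\e^{\pm\ii(s^2+n^2)/\sqrt N}$ yields
\[
\beta\sim\frac{|\kappa|}{\e\,((k-p)/2)!}\,N^{-(k-p)/4} .
\]

Let $\lambda=N^{-(k-2)/4}$ for $p=2$ and $\lambda=N^{-k/4}$ for $p=4$. With $a=\epsilon/3$, choose $\eta=\lambda N^{-1-2a}$. Then
\begin{equation}
\eta\lambda T\sim N^a,\qquad\eta^2NT\sim N^{-a},\qquad\eta N\leq N^{-1/2} .
\label{eqn_scales}
\end{equation}

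\medskip\noindent\emph{One step.} Outside a negligible event, the quantities
\[
\chi,\quad y_i,\quad b_i,\quad\bm y\cdot\bm v,\quad\bm b\cdot\bm v,\quad\|\bm y\|^2/N,\quad\|\bm b\|^2/N,\quad\bm b\cdot\bm y/N
\]
are all $\tilde O(1)$; for $\bm b\cdot\bm v$ apply (H2) to $\sum_jv_jz_j^3$. Thus the entries of $\bm F$ and of $\bm F\bm v$ are $\tilde O(1)$, and
\[
\Delta v_i=\eta(\bm F\bm v)_i+\tfrac12\eta^2(\bm F^2\bm v)_i+\tilde O(\eta^3N^2)=\tilde O(\eta) .
\]
Now $(\bm F^2\bm v)_i/N$ is a fixed polynomial in the listed quantities. Reversing the sign of $v_i$, with $s$ and $\bm z$ held fixed, changes each of them by $\tilde O(|v_i|)$. By~(\ref{eqn_sign}), which $\bm F$ also satisfies, it reverses the sign of $\E(\bm F^2\bm v)_i$. That expectation is consequently $\tilde O(N|v_i|)$, up to a negligible error. Hence
\begin{equation}
\E\,\Delta v_i=\eta\beta v_i(d_i-\bar d)+\tilde O(\eta^2N)\,(|v_i|+N^{-1/2}) .
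\label{eqn_step}
\end{equation}

\medskip\noindent\emph{The whole run.} For $p=4$ relabel the outputs so that $|v_1^0|$ is largest. With probability tending to one, $|v_1^0|\geq1/(\sqrt N\log N)$. For $p=4$ we also have $(v_j^0/v_1^0)^2\leq1-2/\log^2N$ for all $j>1$, since the two largest of $N$ Gaussian magnitudes have a relative gap of order $1/\log N$. Stop the process if $|v_1|<|v_1^0|/2$ or, for $p=4$, if some $(v_j/v_1)^2$ with $j>1$ exceeds $1-1/\log^2N$.

Before this time, Taylor expansion and~(\ref{eqn_step}) show that $\log|v_1|$ has increments $\tilde O(\eta\sqrt N)$ with conditional mean $\eta\beta(d_1-\bar d)+\tilde O(\eta^2N)$. For $p=4$ each $(v_j/v_1)^2$ has increments of the same size, with conditional mean at most $\tilde O(\eta^2N)$ because $d_j\leq d_1$. In both cases
\[
\beta(d_1-\bar d)\geq c\lambda(1-v_1^2)/\log^2N ,
\]
where for $p=4$ we use $d_1-\bar d=\sum_jv_j^2(v_1^2-v_j^2)$ and $v_1^2\geq1/N$.

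By Azuma's inequality and~(\ref{eqn_scales}), the accumulated martingale and error terms are all $\tilde O(N^{-a/2})$, uniformly up to time $T$ and outside a negligible event. The process is therefore not stopped. Since $\log|v_1|\leq0$, its total drift is at most $\log N$, so $1-v_1^2=\tilde O(N^{-a})$ at some time before $T$. After that time the drift is non-negative and $\log|v_1|$ can fall by at most $\tilde O(N^{-a/2})$. Thus $|v_1^T|\to1$ in probability, which proves theorem~\ref{thm_upper}.

\end{document}
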